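# MONOTROPIC PROGRAMMING: LOWER BOUNDS FOR DESCENT WITH AND WITHOUT FORTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separable convex function on a $d$-dimensional subspace of $R^n$ can be minimized by line searches in the $N$ elementary directions of the subspace. If directions are obtained from suitable $\varepsilon$-subgradient intervals, $n$ searches halve the optimality gap. We show that if they are obtained only from ordinary subgradient intervals and $M$ stored bits, by any randomized rule, a descent method can need $N^{1-o(1)}/2^M$ searches, with $N$ superpolynomial in $n$. Without memory, blind choice is then nearly optimal. The bound assumes either that step lengths are rational or that only one end of each interval is read.

We also show that the classical ratio $1-1/d$ for the best elementary step is sharp along an entire infinite run, on series-parallel networks. For even $d$, no order of exact elementary line searches improves the resulting worst-case iteration bound by more than the factor $\ln 4$.

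## 1. INTRODUCTION

A descent method has to decide where to go and how far. For smooth functions the gradient settles the first question well enough. For functions with corners, a direction that looks excellent may be blocked after a negligible distance, and methods are usually given some means of looking ahead or looking back. Monotropic programming is a setting in which the value of such devices can be measured, because finitely many directions suffice and their number provides a yardstick.

The problem is

$$\text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{over } x\in C, \tag{P}$$

where $C$ is a subspace of $R^n$ of dimension $d\ge1$. Throughout, the $f_j$ are finite convex functions on $R$, and (P) has an optimal solution. We put $D=C^\perp$ and call $\Delta(x)=F(x)-\min(P)$ the *gap* at $x$. A nonzero vector of $C$ is *elementary* if its support is minimal. Let $N$ be the number of lines spanned by such vectors.

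Rockafellar [15] gave two procedures for (P). Each tests whether a product of $n$ intervals meets $D$, and extracts an elementary descent vector if it does not. The basic procedure uses the subgradient intervals $\partial f_j(x_j)$ and comes with no iteration bound. The *fortified* procedure, which builds on Bertsekas and Mitter [3], uses the intervals $\partial_\varepsilon f_j(x_j)$. It either lowers $F$ by more than $\varepsilon$ or proves that $\Delta(x)\le n\varepsilon$. No Lipschitz constant, diameter or condition number enters this guarantee.

Our first question is whether the basic procedure could be given a comparable guarantee by choosing its direction more cleverly. Theorem 1 in §3 gives a negative answer for every randomized rule that sees only the current intervals and a limited number of further bits. The rule may use any direction in $C$. The step lengths may be chosen with complete knowledge of the problem, provided they are rational and do not increase $F$. Arbitrary descent steps, including exact line searches, are allowed if only one end of each interval is read.

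For rules without memory the lower bound is exponential in $n$ on one family of subspaces. On another it is $N^{1-o(1)}$, which nearly matches what is achieved by ignoring the intervals altogether. Some limit on memory is necessary: we show in §4 that polynomially many line searches suffice when subgradients may be stored.

The second question is how much the fortified guarantee itself can be improved. A standard argument shows that the best elementary step multiplies the gap by at most $1-1/d$. That this is sharp for a single step is seen from $C=R^d$ and $F(x)=\sum|x_j|$, but there the problem is solved after $d$ steps. In §5 we construct networks on which a ratio arbitrarily close to $1-1/d$ persists forever. We also show that Rockafellar's constant $n$ is asymptotically sharp along an infinite run, and we give a lower bound valid for every sequence of exact elementary line searches.

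The closest earlier work is as follows. Wolfe [17] showed that steepest descent can converge to a nonoptimal point of a nonsmooth convex function. Asl and Overton [1] analyzed such failure under an inexact line search. These results concern particular rules, and our objective has the same kind of narrow valley. Marsden, Sharan, Sidford and Valiant [10] and Blanchard [4] proved trade-offs between memory and queries for general convex problems. Their algorithms must store the iterate in their own memory, and have no access to the derivatives of separate terms.

Our counting argument resembles the observation of Woodworth and Srebro [18] that memory must suffice to name the answer. The additional point is that $n$ exact derivatives can be made to say very little about that answer. On the positive side, Karzanov and McCormick [8] obtained polynomial methods from ordinary derivatives when $C$ is unimodular, which the subspaces in §3 are not.

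The geometric rate of the best step goes back to Edmonds and Karp [6] and Weintraub [16], with extensions beyond networks in [5], [7]. Queyranne [12] gave slow and nonterminating examples for the maximum flow case. We know of no earlier determination of the sharp long-run ratio for convex costs.

## 2. ELEMENTARY DIRECTIONS AND WHAT THEY GUARANTEE

We first collect the upper bounds against which our examples are to be measured. Recall that $\partial_\varepsilon F(x)$ consists of the vectors $v$ such that $F(x')\ge F(x)+v\cdot(x'-x)-\varepsilon$ for all $x'$, and likewise for $f_j$. Three published facts will be used.

**(F1)** [14] Every nonzero $y\in C$ is a sum of at most $d$ pairwise nonproportional elementary vectors $y^i$ that *conform* to $y$, meaning that $y^i_jy_j>0$ whenever $y^i_j\ne0$.

**(F2)** [14], [15, §2] A product $B$ of nonempty intervals misses $D$ if and only if some elementary $z\in C$ has $v\cdot z<0$ for all $v\in B$.

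**(F3)** [15, Propositions 6–8] For $x\in C$ and $\varepsilon>0$, the product $B=\prod_j\partial_\varepsilon f_j(x_j)$ contains $\partial_\varepsilon F(x)$. If $B$ meets $D$, then $\Delta(x)\le n\varepsilon$. Otherwise any $z$ as in (F2) admits a step lowering $F$ by more than $\varepsilon$.

With $\varepsilon=\Delta(x^0)/2n$, the fortified procedure therefore halves the gap within $n$ iterations. It remembers nothing from one iteration to the next, and by continuity its step lengths can be rational.

Define the *gain* of a direction $z$ at $x$ by

$$\gamma(x;z)=F(x)-\min_{t\in R}F(x+tz). \tag{2.1}$$

The minimum exists. Indeed, take an optimal $x^*$ and $v\in\partial F(x^*)\cap D$. On $C$ we may replace each $f_j(\xi)$ by $f_j(\xi)-v_j\xi$, which is least at $x_j^*$. Each term is then nondecreasing far enough out in either direction of the line.

The next statement is the standard argument mentioned in §1.

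**Proposition 1:** *At any $x\in C$, the $d$ largest of the $N$ elementary gains add up to at least $\Delta(x)$.*

**Proof:** Assume $x$ is not optimal, and decompose $y=x^*-x$ by (F1). If $y_j\ne0$, the numbers $y^i_j/y_j$ are nonnegative with sum 1, and convexity gives

$$f_j(x_j+y^i_j)-f_j(x_j)\le (y^i_j/y_j)\,[f_j(x_j+y_j)-f_j(x_j)].$$

Summing over $i$ and $j$ yields $\sum_i[F(x)-F(x+y^i)]\ge\Delta(x)$. ∎

Two methods result. *Deepest descent* makes an exact line search in an elementary direction of largest gain. It satisfies

$$\Delta(x^k)\le(1-1/d)^k\,\Delta(x^0). \tag{2.2}$$

*Blind descent* picks one of the $N$ elementary lines uniformly at random and takes a rational step realizing at least half the gain. It satisfies

$$E\,\Delta(x^k)\le\Big(1-\frac1{2N}\Big)^k\,\Delta(x^0). \tag{2.3}$$

By Markov's inequality, $3N$ blind iterations halve the gap with probability at least $1-2e^{-3/2}>1/2$.

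The randomness in (2.3) cannot be replaced by an arbitrary cyclic order, for a reason reminiscent of Powell's examples [11]. Take $0<\rho<1$, $C=\{(a,b,\rho a+b,a-\rho b)\}$ and $F=|a|+|b|$. In terms of $(a,b)$ the elementary directions are $(0,1)$, $(-1,\rho)$, $(1,0)$, $(\rho,1)$. Exact searches in this order carry $(1,0)$ to $(-\rho^2,0)$, so every full sweep multiplies the gap by $\rho^2$, which can be as near 1 as we please.

## 3. DESCENT WITHOUT FORTIFICATION

The basic test depends on the iterate only through a list of intervals. The following definition covers any way of turning that list into a direction.

A *local rule with $M$ bits* for $C$ is a sequence of maps

$$z^k=R_k(I,\mu,\omega)\in C,\qquad k=1,2,\dots$$

Here $I$ is a list of $n$ intervals, $\mu\in\{0,1\}^M$ is a message, and $\omega$ is a random seed on which $R_k$ depends measurably. A list of one-point intervals is identified with a vector. The message may be the rule's own memory, or advice from someone who knows the costs. The rule is not otherwise shown the iterate or the function values. Its computations are unrestricted.

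A *run* starts at $x^0=0$. In iteration $k$, the rule receives an arbitrary message and a reading taken at a point $p^k\in C$. It returns $z^k$, and then

$$x^k=x^{k-1}+\alpha_kz^k,\qquad F(x^k)\le F(x^{k-1}), \tag{3.1}$$

where $\alpha_k$ is otherwise arbitrary. We consider two types of run.

**Type (a).** The reading consists of the full intervals $\partial f_j(p^k_j)$, and $p^k$ is a rational linear combination of $z^1,\dots,z^{k-1}$.

**Type (b).** The reading consists of one endpoint of each interval $\partial f_j(p^k_j)$, and $p^k$ is arbitrary.

The basic procedure with rational step lengths is of type (a), with $p^k=x^{k-1}$. Other choices of $p^k$ allow for readings at rejected trial points. Blind descent is a local rule with $M=0$.

For integers $m\ge1$ and $q\ge3$, let $C(m,q)$ consist of the vectors with coordinates

$$x_0=t,\qquad x_{ia}=y_i-at\quad(i=1,\dots,m;\ a=0,\dots,q-1), \tag{3.2}$$

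where $(t,y)\in R\times R^m$. This is the space of tensions in a star-shaped network with gains. We use $(t,y)$ to name its vectors and put $S=\{0,\dots,q-1\}^m$.

**Proposition 2:** *The subspace $C(m,q)$ has $n=mq+1$, $d=m+1$ and $N=q^m+m$.*

**Proof:** Only $N$ needs discussion. Call the $q$ coordinates with a common index $i$ a group. If $t=0$, the support is a union of whole groups, and the minimal cases are the vectors $(0,e_i)$. If $t\ne0$, each group contains at most one zero. If group $i$ contains none, the support properly includes that of $(0,e_i)$. There remain the multiples of $(1,s)$ with $s\in S$. The supports of these $q^m+m$ vectors are pairwise incomparable. ∎

**Theorem 1:** *Let $0<\eta<1$ and*

$$T=\Big\lfloor\frac{(q/2)^m}{40\,n\,2^M}\Big\rfloor. \tag{3.3}$$

*For every local rule with $M$ bits for $C(m,q)$, there are finite, convex, piecewise linear costs $f_j$, each with at most two pieces, such that $\Delta(0)>0$ and the following holds. With probability at least $9/10$ over the seed, every run of type (a) or (b) has*

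$$\Delta(x^T)\ge(1-\eta)\,\Delta(0).$$

**Proof:** We may assume $T\ge1$. Put $h=m(q-1)$, $L=4h$ and $w=8T+2$.

*The costs.* An instance is specified by a vector $s\in S$, an array $r$ of $h$ integers $r_{ia}\in\{1,\dots,L\}$ indexed by $1\le i\le m$ and $1\le a\le q-1$, and a number

$$0<\theta<\frac{\eta}{2wm}. \tag{3.4}$$

Define a vector $v$ by

$$v_{ia}=wr_{ia}\ \ (a\ge1),\qquad v_{i0}=-\sum_{a\ge1}v_{ia},\qquad v_0=\sum_{i,a}a\,v_{ia}.$$

Substitution in (3.2) shows that $v\in D$. The costs are

$$f_0(\xi)=v_0\xi+|\xi-1-\theta|,\qquad
f_{ia}(\xi)=\begin{cases}v_{ia}\xi+w|\xi-\theta|&\text{if }a=s_i,\\ v_{ia}\xi&\text{otherwise.}\end{cases}$$

The linear terms cancel on $C$, leaving

$$F(t,y)=|t-1-\theta|+w\sum_{i=1}^m|y_i-s_it-\theta|. \tag{3.5}$$

Thus $\min(P)=0$ and $\Delta(0)=1+\theta+wm\theta$. The function has a narrow valley in the direction $(1,s)$. The purpose of $v$ is to conceal which coordinates form its walls.

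*The possible readings.* Any vector of one-sided derivatives has the form $g=g(s,r,\sigma)$, with $\sigma\in\{-1,1\}^{m+1}$ and

$$g_0=v_0+\sigma_0,\qquad g_{ia}=v_{ia}+\begin{cases}w\sigma_i&\text{if }a=s_i,\\0&\text{otherwise.}\end{cases}$$

Let $G$ be the set of all these vectors as $s$, $r$ and $\sigma$ vary. It does not depend on $\theta$. We have

$$\sum_a g_{ia}=w\sigma_i,\qquad g_0-\sum_{i,a}a\,g_{ia}=\sigma_0-w\sum_i\sigma_is_i. \tag{3.6}$$

Hence $g$ is determined by the following data:

- the $h$ integers $g_{ia}/w$ with $a\ge1$, which lie between $0$ and $L+1$;
- the sign vector $\sigma$;
- the integer $\sum_i\sigma_is_i$, which for fixed $\sigma$ has $h+1\le n$ possible values.

Since $(1+2/L)^h<e^{1/2}<2$, it follows that

$$|G|\le(L+2)^h\,2^{m+1}\,n\le4n\,2^mL^h. \tag{3.7}$$

Observe also that $g$ and $s$ together determine $r$, because the first equation in (3.6) supplies $\sigma_1,\dots,\sigma_m$.

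*The choice of $s$ and $r$.* Say that $(t,y)$ is *aimed at* $s$ if

$$\|y-ts\|_1<|t|/2. \tag{3.8}$$

Distinct members of $S$ are at distance at least 1, so no vector is aimed at two of them.

Fix $\omega$. Call $(s,r)$ *exposed* if $R_k(g(s,r,\sigma),\mu,\omega)$ is aimed at $s$ for some $k\le T$, some $\sigma$ and some $\mu$. A triple $(k,g,\mu)$ accounts for at most one exposed pair: the output of the rule determines $s$, and then $g$ determines $r$. By (3.3) and (3.7), the number of exposed pairs is at most

$$T\,2^M|G|\le q^mL^h/10.$$

There are $q^mL^h$ pairs altogether. Averaging over $\omega$, we find a pair that is exposed with probability at most $1/10$. Fix this pair.

*The choice of $\theta$.* For each $\omega$, the set

$$Z(\omega)=\{R_k(g,\mu,\omega)\mid k\le T,\ g\in G,\ \mu\in\{0,1\}^M\}$$

is finite, so its rational span is countable. For all but countably many $\theta$, no vector in that span has a coordinate equal to $\theta$ or $1+\theta$. By Fubini's theorem we can fix $\theta$ in (3.4) for which this holds for almost every $\omega$.

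Now take such a seed for which $(s,r)$ is not exposed. These seeds have probability at least $9/10$. In a run of type (b), every reading has the form $g(s,r,\sigma)$. The same is true for $k\le T$ in a run of type (a), by induction. Namely, if the earlier directions belong to $Z(\omega)$, then $p^k$ lies on no breakpoint, its reading is some $g(s,r,\sigma)$, and $z^k\in Z(\omega)$. In either case, none of $z^1,\dots,z^T$ is aimed at $s$.

*The progress of a run.* Write $x^k=(t_k,y^k)$ and

$$E_k=\sum_i|y^k_i-s_it_k-\theta|,\qquad E_0=m\theta.$$

Since the displacement $x^k-x^{k-1}$ violates (3.8), the triangle inequality gives

$$|t_k-t_{k-1}|\le2(E_{k-1}+E_k). \tag{3.9}$$

On the other hand, (3.1) and (3.5) give $w(E_k-E_{k-1})\le|t_k-t_{k-1}|$. Therefore

$$E_k\le\frac{w+2}{w-2}\,E_{k-1}=\Big(1+\frac1{2T}\Big)E_{k-1},$$

so $E_k\le2m\theta$ for all $k\le T$. From (3.9) we obtain $|t_T|\le8Tm\theta$. Finally,

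$$F(0)-F(x^T)\le wm\theta+|t_T|<2wm\theta<\eta<\eta\,\Delta(0).\qquad∎$$

Two choices of parameters show the strength of the bound. With $q=5$,

$$T\ge\Big\lfloor\frac{1.2^{\,n-1}}{40\,n\,2^M}\Big\rfloor,$$

whereas the fortified procedure halves the gap on the same problems in $n$ iterations. With $q=m\to\infty$, we have $n=m^2+1$ and

$$T=\big\lfloor N^{1-o(1)}/2^M\big\rfloor. \tag{3.10}$$

Comparison with (2.3) shows that on this family, in runs of either type, the best rule without memory needs $N^{1-o(1)}$ iterations to halve the gap with probability $1/2$. A rule that needs only polynomially many must carry $(1-o(1))\log_2N$ bits, nearly enough to name an elementary direction outright.

Because the theorem applies to every run, the failure cannot be blamed on a careless line search. Steps may approximate the exact ones as closely as desired, and may cross the blocking breakpoints so that the new slopes are seen.

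The theorem does not cover exact steps combined with full intervals. In our example, landing exactly on the breakpoint in group $i$ would then disclose $s_i$. We leave that case open.

## 4. MEMORY AS A SUBSTITUTE FOR FORTIFICATION

One might suspect that Theorem 1 merely reflects a lack of information in ordinary derivatives. We show next that the information is there, if it can be retained.

A *trial search* from $x$ along $z$ finds a minimizer $p$ of $F$ on $x+Rz$. It is accepted if $F(p)<F(x)-\varepsilon$. Otherwise the iterate stays at $x$, and two readings of type (b) are taken at $p$, namely the one-sided derivative vectors that maximize and minimize $v\cdot z$. Since $p$ minimizes $F$ on the line, some convex combination $v$ of the two has $v\cdot z=0$. For all $x'$,

$$F(x')\ge F(p)+v\cdot(x'-p)\ge F(x)+v\cdot(x'-x)-\varepsilon.$$

A rejected trial thus supplies

$$v\in\partial_\varepsilon F(x)\quad\text{with}\quad v\cdot z=0. \tag{4.1}$$

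Collecting such vectors is the idea of Wolfe [17] and Lemaréchal [9]. We combine it with central cuts through a finite set (compare [2]). The tool is Rado's centerpoint theorem [13]: for a nonempty finite set $A$ in an affine space of dimension $d-1$, there is a point such that every closed half-space containing it contains at least $|A|/d$ points of $A$.

**Theorem 2:** *Let $x\in C$ and $\varepsilon>0$. A procedure that stores its readings can, after one reading at $x$ and at most $d(1+d\ln N)$ trial searches in elementary directions, either lower $F$ by more than $\varepsilon$ or establish that $\Delta(x)\le n\varepsilon$.*

**Proof:** Let $g\in\partial F(x)$ be the first reading. Maintain the smallest product $B$ of intervals containing $g$ and all the vectors (4.1) found so far. By (F3), $B\subset\prod_j\partial_\varepsilon f_j(x_j)$. Put

$$\psi(z)=\max_{v\in B}v\cdot z.$$

Every $z$ with $\psi(z)<0$ has $g\cdot z<0$. Let $A$ be the set of elementary vectors with $\psi(z)<0$, normalized by $g\cdot z=-1$. Then $|A|\le N$, and $A$ can only shrink as $B$ grows. If $A$ is empty, (F2) and (F3) give $\Delta(x)\le n\varepsilon$.

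Otherwise take a centerpoint $\bar z$ of $A$ in $\{z\in C\mid g\cdot z=-1\}$. Decompose it by (F1), and make a trial search along each of its at most $d$ parts $z^i$. If one is accepted, we are done. If none is, then after $B$ has been enlarged, $\psi(z^i)\ge0$ for every $i$.

Because $B$ is a product of intervals, $\psi$ is linear on each closed orthant. Hence $\psi(\bar z)=\sum_i\psi(z^i)\ge0$, and some $v\in B$ has $v\cdot\bar z\ge0$. At least the fraction $1/d$ of the former members of $A$ satisfy $v\cdot z\ge0$, and they have now left $A$. After $k$ such rounds $|A|\le Ne^{-k/d}$, which is less than 1 once $k>d\ln N$. ∎

Since $N\le2^n$, polynomially many searches halve the gap, with a bound independent of the costs and of the conditioning of $C$. The theorem counts searches only. We make no claim about the work needed to compute the centerpoints.

## 5. NETWORKS ON WHICH THE BEST STEP IS SLOW

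We now grant complete knowledge of the costs and ask how fast elementary descent can be. In this section $C$ is the space of circulations of a network, so its elementary vectors are the flows around simple cycles.

For (2.2) to stay sharp, each step must remove one of $d$ equal shares of the gap and then divide the remainder into $d$ equal shares again. We arrange this by making the objective almost constant along the search line once the share has been removed. An exact search then travels on, and a slight curvature stops it at the required place.

**Theorem 3:** *Let $d\ge2$ and $0<\beta<1-1/d$. There are a series-parallel network with $2d-1$ arcs and $\dim C=d$, strictly convex differentiable costs, and a nonoptimal circulation $x^0$, such that deepest descent generates a unique sequence and*

$$\Delta(x^k)\ge\beta^k\,\Delta(x^0)\quad\text{for all }k.$$

**Proof:** Put $m=d-1$ and take nodes $0,\dots,m$. Join $i-1$ to $i$ by a forward arc with flow $a_i$ and a backward arc with flow $b_i$. Add a return arc from $m$ to $0$ with flow $c$. The circulations are described by $a_i-b_i=c$ for all $i$. A *short* cycle has $a_i=b_i=1$ for one $i$. A *long* cycle has $c=1$ and, for each $i$, either $a_i=1$ or $b_i=-1$.

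Choose $\beta<\rho<m/(m+1)$, put $\lambda=\rho/(1-\rho)$, and let

$$F_p=\sum_{i=1}^m\big(|a_i|^p+|b_i|^p\big)+m\lambda^{p-1}|c|^p. \tag{5.1}$$

The minimum is 0. Start from $a_i=1$, $b_i=\rho$, $c=1-\rho$.

First compute the gains for $p=1$. A short cycle gains $2\rho$. If we subtract $t$ times a long cycle that uses $r$ forward arcs, the varying part of the cost is

$$r|1-t|+(m-r)|\rho+t|+m|1-\rho-t|.$$

Its slope is $-2r$ on $(-\rho,1-\rho)$ and $2(m-r)$ on $(1-\rho,1)$, so the gain is $2r(1-\rho)$. Since $m(1-\rho)>\rho$, the cycle with $r=m$ has strictly the largest gain.

As $p\downarrow1$, $F_p$ converges to $F_1$ uniformly on bounded sets, and the sets $\{F_p\le F_p(x^0)\}$ remain bounded. The finitely many gains therefore converge. Fix $p>1$ so close to 1 that the same cycle is still the unique best one and $\rho^p>\beta$.

Along this cycle we minimize

$$m|1-t|^p+m\lambda^{p-1}|1-\rho-t|^p.$$

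The derivative vanishes at $t=1-\rho^2$, because $\rho^2=\lambda(\rho-\rho^2)$. The new flows are $a_i=\rho^2$, $b_i=\rho$, $c=-\rho(1-\rho)$. Thus $x^1=\rho Jx^0$, where $J$ exchanges each $a_i$ with $b_i$ and reverses the sign of $c$.

The map $J$ preserves $C$, its elementary directions and $F_p$, and $F_p$ is positively homogeneous of degree $p$. By induction $x^k=\rho^kJ^kx^0$, so $\Delta(x^k)=\rho^{pk}\Delta(x^0)$. ∎

Quadratic costs are hardly better. With $p=2$ in (5.1), a short cycle gains $(1+\rho)^2/2$, and a long cycle with $r$ forward arcs gains $r^2(1+\rho)^2(1-\rho)/m$. The same orbit therefore occurs whenever $\rho<1-1/(2m)$. In a network of linear resistors, the ratio can thus be arbitrarily close to $\big(1-\frac1{2d-2}\big)^2$.

In Theorem 3 the dimension is about $n/2$. To test Rockafellar's constant $n$, we need a network in which nearly every arc carries its own share of the gap.

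**Theorem 4:** *Let $m\ge3$, $n=m^2+m+1$ and $0<\beta<(1-2/m)^{1/(2m)}$. There are a series-parallel network with $n$ arcs, strictly convex differentiable costs, and a nonoptimal circulation $x^0$, such that deepest descent generates a unique sequence and*

$$\Delta(x^k)\ge\beta^k\,\Delta(x^0)\quad\text{for all even }k.$$

*The upper limit for $\beta$ is $1-\big(1+O(n^{-1/2})\big)/n$.*

**Proof:** In the preceding network, replace each forward arc by $m$ parallel arcs with flows $a_{i1},\dots,a_{im}$. The constraints become $\sum_l a_{il}-b_i=c$. Choose $\rho>\beta^2$ with $\rho^m<1-2/m$, and put

$$u=\frac{1-\rho^m}{2},\qquad b=\sum_{l=1}^m\rho^{l-1}-u.$$

Then $1/m<u<1/2$, $b>0$, and $(1-\rho)b=(1+\rho)u$. Let

$$F_p=\sum_{i,l}|a_{il}|^p+(p-1)\sum_i|b_i|^p+f(c),$$

where

$$f(c)=\begin{cases}m(\rho^m/u)^{p-1}|c|^p&\text{if }c\le0,\\ (p-1)\,m\,(b/u)^{p-1}c^p&\text{if }c\ge0.\end{cases}$$

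For $p>1$ the costs are strictly convex and differentiable, and the minimum is 0.

Let $x^0$ have $a_{il}=\rho^{l-1}$, $b_i=b$, $c=u$. Obtain $x^1$ by changing every $a_{i1}$ to $\rho^m$ and $c$ to $-u$. Obtain $x^2$ from $x^1$ by changing every $b_i$ to $\rho b$ and $c$ to $\rho u$. Each change is a step along one long cycle. By the choice of $f$, the derivative along that cycle vanishes at the new point, so both steps are exact line searches. Moreover, $x^2$ equals $\rho x^0$ up to a permutation of parallel forward arcs.

It remains to show that each of these two cycles is the unique best one when $p$ is near 1. The limiting objective is

$$F_1=\sum|a_{il}|+m\max\{-c,0\}.$$

On a cycle containing a forward arc, the line minimizers stay bounded as $p\downarrow1$, so the gain converges to that for $F_1$. The only other cycle consists of all the backward arcs and the return arc. Its gain is at most the current cost of these arcs, which tends to $m\max\{-c,0\}$. The step to $c=0$ achieves this amount in the limit, so this gain converges too.

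For $F_1$, at either $x^0$ or $x^1$, a cycle within one stage gains at most 1, which is less than $mu$. At $x^1$, a long cycle with $r$ forward arcs gains $(m-r)u$. The cycle with $r=0$ is therefore uniquely best there for $p$ near 1.

At $x^0$, a long cycle with $r$ forward arcs gains at most $ru$ for $F_1$, and the cycle through all the arcs $a_{i1}$ gains $mu$. For $p$ near 1, a best cycle must therefore have $r=m$. On any such cycle the exact step subtracts a positive amount $t$. For $p>1$ and $t>0$, the expression $|a|^p-|a-t|^p$ is strictly increasing in $a$. Hence the cycle through the largest flows, the $a_{i1}$, is uniquely best.

Homogeneity and symmetry now give $\Delta(x^{2k})=\rho^{pk}\Delta(x^0)$, and $\rho^p>\beta^2$ for $p$ near 1. ∎

Consequently the constant $n$ in [15, Theorem 6] cannot be replaced by $\kappa n$ for any fixed $\kappa<1$, even on average over a long run in which the best elementary step is always taken.

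Deepest descent looks only one step ahead. Our last example limits what any amount of planning can achieve.

**Theorem 5:** *Let $d$ be even and $p>1$. There are a network with $3d/2$ arcs and $\dim C=d$, with costs $|x_j|^p$, and a nonoptimal circulation $x^0$, such that every sequence of $k$ exact line searches in elementary directions satisfies*

$$\Delta(x^k)\ge4^{-pk/d}\,\Delta(x^0).$$

**Proof:** Take $d/2$ disjoint blocks, each made of three parallel arcs whose flows sum to zero. Start each block at $(2,-1,-1)$. An exact elementary search replaces two flows of one block by their mean. If the block is a multiple of a permutation of $(2,-1,-1)$, the search either leaves it unchanged or multiplies it by $-1/2$, up to a permutation.

Suppose block $i$ receives $k_i$ searches. Its cost is then at least $2^{-pk_i}$ times its initial cost. By convexity, the average of these factors is at least $2^{-2pk/d}$. ∎

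To reduce the gap by a factor $\delta$, deepest descent needs at most $\lceil d\ln(1/\delta)\rceil$ exact searches. For even $d$, Theorem 5 shows that every choice of elementary directions can be forced to use at least $d\ln(1/\delta)/(p\ln4)$ of them, with $p$ arbitrarily close to 1. When $d=2$, the ratios $1-1/d$ and $4^{-1/d}$ coincide, so deepest descent has the optimal worst-case ratio. For larger $d$ we have not determined the best ratio attainable by planning ahead.
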